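# Nonparametric estimation of the dependence function with fitted extreme value margins in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

With known margins, the estimator of Zhang, Wells and Peng [J. Multivariate Anal. 99 (2008) 577–588] recovers any given value of the logarithm of the Pickands dependence function with error $O(n^{-1/2})$, whatever the dimension $p$. We ask how large $p$ can be when a generalized extreme value distribution must first be fitted to each margin. The dependence function does not depend on the margins, but the answer does. Let the shape parameters range over $[a,b]$, where $a<b$. For $p\ge n^2$, the minimax error for the logarithm of the extremal coefficient has order $(\log p)^{3/2}/\sqrt n$ if $a>0$ and $(\log p)^{5/2}/\sqrt n$ if $a=0$, as long as these quantities are small. It tends to zero exactly when $\log p=o(n^{1/3})$ and $\log p=o(n^{1/5})$, respectively. If $a<0$, the critical dimension is only $n^{\max\{1,1/(2|a|)\}}$, up to a power of $\log n$. All upper bounds hold for a truncated Zhang–Wells–Peng estimator whose fitted margins pass a goodness-of-fit check.

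*AMS subject classification:* 62G32; 62C20; 62H12

*Keywords:* Dependence function; Extremal coefficient; Generalized extreme value distribution; High dimension; Minimax rate

## 1. Introduction

Let $(X_{i1},\dots,X_{ip})$, $i=1,\dots,n$, be independent observations from a multivariate extreme value distribution $F$. Each margin $F_j$ is then a generalized extreme value (GEV) distribution, with a location, a scale and a shape parameter $\xi_j$. The variables $G_{ij}=-\log\{-\log F_j(X_{ij})\}$ are standard Gumbel. The dependence function $A$ of Pickands [12] is defined on the simplex $\Delta_p=\{s\in[0,1]^p:\sum_js_j=1\}$ by

$$
\mathbb P\Big\{\max_j\,(G_{ij}+\log s_j)\le x\Big\}=\exp\{-A(s)e^{-x}\}. \tag{1.1}
$$

Its value at the centre gives the extremal coefficient $\theta=pA(1/p,\dots,1/p)\in[1,p]$, the effective number of independent components.

Zhang et al. [16] extended the estimator of Capéraà et al. [2] to $p>2$. As shown by Gudendorf and Segers [8], their estimator of $\log A(s)$ equals

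$$
\frac1n\sum_{i=1}^n\Big\{\max_j\,(G_{ij}+\log s_j)-\sum_{j=1}^p\lambda_j(s)G_{ij}\Big\}, \tag{1.2}
$$

where the weights $\lambda_j(s)$ are nonnegative and sum to one. We take them to be nonrandom, for instance $\lambda_j(s)=s_j$. By (1.1) and Minkowski's inequality, (1.2) is unbiased with standard deviation at most $2\pi/\sqrt{6n}$. Thus the dimension is no obstacle when the margins are known.

In their analysis of water levels at four stations, however, Zhang et al. fit a GEV distribution at each station before applying (1.2). This suggests a question: *for how many stations can such a two-step procedure work, and can any other method handle more?*

For fixed $p$, unknown margins have been treated through ranks by Genest and Segers [6] and Gudendorf and Segers [9], who obtain the rate $n^{-1/2}$ under smoothness conditions. Padoan and Rizzelli [11] prove posterior consistency with parametric margins. In the domain-of-attraction setting, Goix et al. [7] and Bücher et al. [1] give finite-sample bounds for rank-based tail dependence functions. These bounds grow polynomially with the number of coordinates considered jointly. The exponentially large dimensions in [1] are reached for collections of low-dimensional margins. We know of no earlier upper or lower bound for the full $p$-variate dependence function with GEV margins and growing $p$.

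We show that the Fréchet, Gumbel and Weibull types give three different answers. In the first two cases the two-step procedure attains the minimax rate for $\log\theta$, including the power of the logarithm, when $p\ge n^2$ and the rate is small. In the third case it reaches the critical dimension up to a power of $\log n$. No smoothness of $A$ is assumed.

Section 2 defines the estimator and states the results. Section 3 describes the distributions that give the lower bounds. The proofs are collected in the Appendix.

## 2. The two-step estimator and the main results

Fix real numbers $a<b$. Let $\mathcal M_p$ be the class of all $p$-variate extreme value distributions with $\xi_1,\dots,\xi_p\in[a,b]$. The locations, the scales and $A$ are unrestricted. For $n\ge3$ and $p\ge2$, put

$$
L=\log(np),\qquad \varepsilon=\sqrt{L/n}.
$$

For univariate distribution functions $H_1,H_2$, define

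$$
d(H_1,H_2)=\sup_x\max\Big\{\big|\sqrt{H_1(x)}-\sqrt{H_2(x)}\big|,\ \big|\sqrt{1-H_1(x)}-\sqrt{1-H_2(x)}\big|\Big\}.
$$

Let $F_{nj}$ be the empirical distribution function of the $j$th coordinate. Let $\hat F_j$ be any measurably chosen GEV distribution function such that

$$
d(\hat F_j,F_{nj})\le3\varepsilon. \tag{2.1}
$$

If there is none, choose $\hat F_j$ arbitrarily. In particular, the maximum likelihood fit may be used whenever it satisfies (2.1).

Let $\hat G_{ij}$ be the point of $I=[-\log\log n,\,L]$ nearest to $-\log\{-\log\hat F_j(X_{ij})\}$. Define $\log\hat A(s)$ by (1.2) with $\hat G_{ij}$ in place of $G_{ij}$. This estimator does not use $a$ or $b$.

For $a<0$ write $\beta=\min(|a|,1/2)$, and set

$$
\psi_{n,p}=\begin{cases}L^{3/2}/\sqrt n,&a>0,\\ L^{5/2}/\sqrt n,&a=0,\\ p^{\beta}L^{3/2}/\sqrt n,&a<0.\end{cases}
$$

**Theorem 1.** *There are constants $c,C>0$, depending only on $a$ and $b$, such that whenever $\psi_{n,p}\le c$,*

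$$
\sup_{F\in\mathcal M_p}\ \sup_{s\in\Delta_p}\ \mathbb E\,|\log\hat A(s)-\log A(s)|\le C\psi_{n,p}.
$$

For the converse it suffices to consider the centre of the simplex. Let

$$
\mathcal R_{n,p}=\inf_{\tilde\theta}\sup_{F\in\mathcal M_p}\mathbb E\,|\log\tilde\theta-\log\theta|,
$$

where the infimum is over all estimators, including those that use $a$ and $b$.

**Theorem 2.** *There are constants $c>0$ and $n_0$, depending only on $a$ and $b$, such that the following hold for $n\ge n_0$.*

(i) *If $a\ge0$ and $p\ge n^2$, then $\mathcal R_{n,p}\ge c\min(1,\psi_{n,p})$.*

(ii) *If $a<0$ and $p^\beta\ge\sqrt n\,(\log p)^7$, then $\mathcal R_{n,p}\ge c$.*

**Corollary 1.** *Let $p=p_n$ and $n\to\infty$.*

(i) *If $a>0$, then $\mathcal R_{n,p}\to0$ if and only if $\log p=o(n^{1/3})$.*

(ii) *If $a=0$, then $\mathcal R_{n,p}\to0$ if and only if $\log p=o(n^{1/5})$.*

(iii) *If $a<0$, then $\mathcal R_{n,p}\to0$ when $p\le n^{1/(2\beta)}(\log n)^{-2/\beta}$, and $\liminf\mathcal R_{n,p}>0$ when $p\ge n^{1/(2\beta)}(\log n)^{8/\beta}$.*

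*Each convergence asserted here is achieved by $\tilde\theta=p\hat A(1/p,\dots,1/p)$.*

**Remark 1.** The estimator uses the fitted margins at exceedance probabilities as small as about $1/p$. The factors $\log p$, $(\log p)^2$ and $p^{|a|}$ are the familiar costs of such extrapolation in univariate quantile estimation; see de Haan and Ferreira [4, Chapter 4]. A further factor $\sqrt L$ accounts for the worst of the $p$ fits. These considerations give no lower bound, since another estimator of $A$ might avoid extrapolation or average out the errors of the fits. Theorem 2(i) shows that, for $a\ge0$, neither cost can be avoided.

**Remark 2.** The exponent in Corollary 1(iii) stops changing at $a=-1/2$, the usual boundary of regularity for the GEV family [13]. For $a\le-1/2$, the proof of Theorem 1 also applies to $\hat F_j=F_{nj}$ and arbitrary continuous margins. In this range, therefore, knowing that the margins are GEV enlarges the feasible dimension by at most a power of $\log n$.

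**Remark 3.** The results concern the relative error at a given point. They do not concern the absolute error or the supremum of the error over the simplex. We do not determine the exact minimax rate for $a<0$ or for $p<n^2$, and we make no claim for maximum likelihood margins used without the check (2.1).

## 3. Shock models of logistic type

The lower bounds use the positive stable representation of the logistic model [14] together with the Poisson representation of de Haan [3]. Put $\ell=\log p$, fix $\alpha\in(0,1]$, and let $\Theta=p^\alpha$. Take the following independent objects:

- a positive variable $S$ with $\mathbb Ee^{-uS}=\exp(-u^\alpha)$;
- independent standard exponential variables $E_1,\dots,E_p$;
- a Poisson process $\{U_k\}$ on $\mathbb R$ with intensity $\Theta e^{-u}du$;
- iid vectors $(Z_{k1},\dots,Z_{kp})$ in $[-\infty,1]^p$.

Define

$$
W_j=\max\Big\{\alpha\log(S/E_j),\ \max_k\,(U_k+Z_{kj})\Big\}. \tag{3.1}
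$$

We call $\alpha\log(S/E_j)$ the *background*; it is standard Gumbel. We call $U_k$ the *level* of the $k$th shock. Since

$$
-\log\mathbb P(W_1\le x_1,\dots,W_p\le x_p)=\Big(\sum_je^{-x_j/\alpha}\Big)^\alpha+\Theta\,\mathbb E\max_je^{Z_{1j}-x_j},
$$

the vector $W$ is max-stable. Its margins are Gumbel with locations $\log\omega_j$, where $\omega_j=1+\Theta\,\mathbb Ee^{Z_{1j}}$. It follows that

$$
\min_j\omega_j\le\frac{\Theta\,(1+\mathbb E\max_je^{Z_{1j}})}{\theta}\le\max_j\omega_j. \tag{3.2}
$$

In both models below, each shock has an independent *mark* $m$ with law $\nu$ on $[0,M]$. Given its mark, the shock *strikes* each coordinate independently with probability $m/p$.

**Model I** ($a\ge0$). Take $\alpha=1/10$, $M=1$ and $q=p^{-0.7}$. If $a>0$, put $\kappa=1$ and $T_t(x)=(1+t)x$. If $a=0$, put $\kappa=2$ and $T_t(x)=(e^{tx}-1)/t$, with $T_0(x)=x$. For a small constant $c_1>0$, let

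$$
\delta=c_1\min\{\sqrt{\ell/n},\ \ell^{-\kappa}\},\qquad h=\delta\ell^\kappa/20000.
$$

Coordinate $j$ has a parameter $t_j\in[0,\delta]$. Independently of its strikes, each shock *touches* each coordinate independently with probability $q$. If $j$ is struck and $t_j=0$, set $Z_{kj}=hV_{kj}$, with independent $V_{kj}$ uniform on $(0,1)$. Otherwise set $Z_{kj}=0$ if $j$ is touched and $Z_{kj}=-\infty$ if it is not.

We observe $X_j=T_{t_j}(W_j)$ if $a=0$, and $X_j=\exp\{aT_{t_j}(W_j)\}$ if $a>0$. The shapes are $t_j$ and $a(1+t_j)$, respectively, so the law of $X$ belongs to $\mathcal M_p$ for large $p$.

**Model II** ($a<0$). Take $\alpha=1$, so that $S=1$ and $\Theta=p$, and put $r=|a|$. Set $Z_{kj}=-\log V_{kj}$ if $j$ is struck and $Z_{kj}=-\infty$ otherwise. Here the variables $V_{kj}^r-1$ are independent with density $2\sin^2(\pi z)$ on $[0,1]$. We observe

$$
X_j=\mu_j-Y_j^r,\qquad Y_j=e^{-W_j},
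$$

where $\mu_j\in[0,1]$ is a parameter. All shapes equal $a$.

The idea is that changing $\nu$ changes $\theta$, while the strikes are hard to locate. In Model I, a high strike resembles a touch on a coordinate with a slightly heavier tail. In Model II, it resembles a less extreme observation on a coordinate with a slightly higher endpoint.

## Appendix A

Throughout, $c$ and $C$ denote positive constants that depend only on $a$ and $b$. We write $\|\cdot\|$ for the total variation norm, and define $\kappa$ as in Model I.

**Proof of Theorem 1.** *Step 1: the fits.* For a binomial proportion $\hat u$ with mean $u$, Chernoff's inequality gives $\mathbb P\{\mathrm{KL}(\hat u,u)\ge4\varepsilon^2\}\le2e^{-4L}$, where KL is the Kullback–Leibler divergence between Bernoulli laws. Moreover,

$$
\mathrm{KL}(\hat u,u)\ge(\sqrt{\hat u}-\sqrt u)^2+(\sqrt{1-\hat u}-\sqrt{1-u})^2.
$$

Apply this at the points where $F_j=k/n$. Interpolating by monotonicity costs at most $n^{-1/2}\le\varepsilon$. Hence, on an event $\Omega$ of probability at least $1-1/n$, every $F_j$ satisfies (2.1). On $\Omega$ we therefore have

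$$
d(\hat F_j,F_j)\le6\varepsilon,\qquad j=1,\dots,p. \tag{A.1}
$$

The error of $\log\hat A(s)$ is always at most $CL$, so $\Omega^c$ contributes at most $CL/n$ to the risk.

*Step 2: the error on the Gumbel scale.* Consider the nondecreasing function

$$
\tau_j(g)=-\log\big[-\log\hat F_j\{F_j^{-1}(\exp(-e^{-g}))\}\big].
$$

For $g\ge0$, let $w(g)=(1+g)^\kappa$ if $a\ge0$, and $w(g)=e^{\beta g}$ if $a<0$. For $g\le0$, let $w(g)=e^{(|b|+1)|g|}$ if $a>-1/2$, and $w(g)=\exp\{(e^{-g}-1)/2\}$ if $a\le-1/2$. We claim that on $\Omega$,

$$
|\tau_j(g)-g|\le C\varepsilon w(g)\quad\text{whenever }\varepsilon w(g)\le c. \tag{A.2}
$$

Suppose first that $a\le-1/2$. For $u=\exp(-e^{-g})$ we have $\min(u,1-u)\ge c/w(g)^2$. By (A.1), replacing $F_j$ with $\hat F_j$ changes both $u$ and $1-u$ by factors $1+O(\varepsilon w(g))$. Since $-\log(-\log u)$ is a 1-Lipschitz function of $\log\{u/(1-u)\}$, (A.2) follows.

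Suppose next that $a>-1/2$. After an affine change of variable, the true and fitted quantiles at probability $\exp(-e^{-g})$ are

$$
x(g)=\int_0^ge^{\xi v}dv,\qquad \hat x(g)=\hat\mu+\hat\sigma\int_0^ge^{\hat\xi v}dv.
$$

By (A.1), $\sup|\hat F_j-F_j|\le12\varepsilon$, so $\hat x(g)-x(g)=O(\varepsilon)$ for $g=-1,0,1$. The identities

$$
\hat\mu=\hat x(0),\qquad e^{\hat\xi}=\frac{\hat x(1)-\hat x(0)}{\hat x(0)-\hat x(-1)},\qquad \hat\sigma=\frac{\hat x(1)-\hat x(0)}{\int_0^1e^{\hat\xi v}dv}
$$

then give $|\hat\mu|+|\hat\sigma-1|+|\hat\xi-\xi|\le C\varepsilon$.

If $\varepsilon w(g)\le c$ and $|g'-g|\le1$, then $\varepsilon|g'|$ is bounded, and

$$
|\hat x(g')-x(g')|\le C\varepsilon\Big\{1+\Big|\int_0^{g'}(1+|v|)e^{\xi v}dv\Big|\Big\}\le C\varepsilon w(g)e^{\xi g}.
$$

For the last inequality, divide by $e^{\xi g'}$ and use $\xi\ge a$ when $g'\ge0$ and $\xi\le b$ when $g'\le0$. On the other hand, $|x(g\pm\eta)-x(g)|\ge c\eta e^{\xi g}$ for $0\le\eta\le1$. Taking $\eta$ to be a large multiple of $\varepsilon w(g)$ gives $\hat x(g-\eta)<x(g)<\hat x(g+\eta)$. This proves (A.2).

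*Step 3: truncation.* Let $\bar\tau_j$ be $\tau_j$ truncated to $I$, so that $\hat G_{ij}=\bar\tau_j(G_{ij})$.

If $a\ge0$ and $\psi_{n,p}$ is small enough, then $\varepsilon w\le c$ throughout $I$. Indeed, $\varepsilon w(L)\le C\psi_{n,p}$. At the left endpoint, $\varepsilon w\le n^{-1/3}(\log n)^{|b|+1}$, and $n\ge\psi_{n,p}^{-2}$ is large. If $a<0$, then at points of $I$ where $\varepsilon w(g)>c$ we use $|\bar\tau_j(g)-g|\le2L\le CL\varepsilon w(g)$.

Put $L'=1$ if $a\ge0$ and $L'=L$ if $a<0$. Using monotonicity outside $I$, we obtain on $\Omega$, for all $j$ and $g$,

$$
|\bar\tau_j(g)-g|\le\operatorname{err}(g):=CL'\varepsilon w(g)+\operatorname{dist}(g,I).
$$

The function $\operatorname{err}$ decreases on $(-\infty,0]$ and increases on $[0,\infty)$.

Let $G$ be standard Gumbel and $0\le u\le\log p$. Then $\mathbb E\operatorname{dist}(G+u,I)\le2/n$. Also, $\mathbb Ew(G+u)$ is at most $CL^\kappa$ if $a\ge0$, and at most $Cp^\beta$ if $a<0$. Thus

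$$
\mathbb E\operatorname{err}(G+u)\le C\psi_{n,p}. \tag{A.3}
$$

*Step 4: the maximum.* Let $j^*$ maximize $s_j$, and put $G_i^+=\max_jG_{ij}$. Every index attaining $\max_j(G_{ij}+\log s_j)$ has $G_{ij}\in[G_{ij^*},G_i^+]$. Moreover, this maximum does not change if each $G_{ij}$ is raised to $\max(G_{ij},G_{ij^*})$. Since the $\bar\tau_j$ are nondecreasing, on $\Omega$ we get

$$
\Big|\max_j(\hat G_{ij}+\log s_j)-\max_j(G_{ij}+\log s_j)\Big|\le\operatorname{err}(G_{ij^*})+\operatorname{err}(G_i^+).
$$

The weighted sum in (1.2) changes by at most $\sum_j\lambda_j(s)\operatorname{err}(G_{ij})$. As $G_i^+$ is distributed as $G+\log\theta$, (A.3) bounds the expectation of each term. Finally, (1.2) itself has mean absolute error at most $2\pi/\sqrt{6n}$. $\square$

The lower bounds require two lemmas. The first is the duality between polynomial approximation and moment matching, used in this way by Lepski et al. [10] and Wu and Yang [15].

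**Lemma A.1.** *Let $\varphi$ be continuous on $[0,M]$, at uniform distance at least $\gamma>0$ from the polynomials of degree less than $K$. Then there are probability measures $\nu_0,\nu_1$ on $[0,M]$ whose moments of order less than $K$ agree, and for which $\int\varphi\,d(\nu_1-\nu_0)\ge2\gamma$.*

**Proof.** The Hahn–Banach and Riesz theorems give a signed measure of norm one that annihilates these polynomials and integrates $\varphi$ to at least $\gamma$. Its positive and negative parts each have mass $1/2$. Double them. $\square$

For probability measures $R$ and $P$, say that $R$ is *$(B,\rho)$-dominated* by $P$ if $R\le BP+Q$ for a nonnegative measure $Q$ of mass at most $\rho$. The next lemma combines moment matching with the truncated second-moment argument familiar from sparse mixture detection; compare Donoho and Jin [5].

**Lemma A.2.** *Let $R$ be $(B,\rho)$-dominated by $P$, and put $P_m=(1-m/p)P+(m/p)R$. Let $\nu_0,\nu_1$ be probability measures on $[0,M]$, where $M\le p/2$, whose moments of order less than $K$ agree. Then*

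$$
\Big\|\int P_m^{\otimes p}\,d(\nu_1-\nu_0)(m)\Big\|\le2\big\{M\big(2\rho+\sqrt{2B/p}\big)\big\}^K.
$$

**Proof.** Write $R=R_1+R_2$ with $R_1=R\wedge BP$, so that $\|R_2\|\le\rho$. Put $D_v=R_v-\|R_v\|P$ for $v=1,2$. Then $R-P=D_1+D_2$ and $\|D_2\|\le2\rho$. Since $P_m\ge P/2$, the density $dD_1/dP_m$ has mean zero and second moment at most $2B$ under $P_m$.

The $K$th derivative of $P_m^{\otimes p}$ in $m$, divided by $K!$, is $p^{-K}$ times a sum over disjoint sets $I_1,I_2\subset\{1,\dots,p\}$ with $|I_1|+|I_2|=K$. Each summand is the product measure with factors $D_1$ on $I_1$, $D_2$ on $I_2$, and $P_m$ elsewhere.

Fix $I_2$, of size $k$. On the other coordinates, the densities corresponding to different sets $I_1$ are orthogonal under the product of $P_m$. By Cauchy–Schwarz, the sum over $I_1$ has norm at most $(2\rho)^k(2Bp)^{(K-k)/2}$. There are at most $p^k$ choices of $I_2$. The derivative divided by $K!$ therefore has norm at most

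$$
\sum_{k=0}^K(2\rho)^k(2B/p)^{(K-k)/2}\le\big(2\rho+\sqrt{2B/p}\big)^K.
$$

Apply Taylor's formula at $m=0$. The terms of order less than $K$ cancel on integration. $\square$

**Proof of Theorem 2.** Under either hypothesis, $p\ge n$ for large $n$. All limits below are as $n\to\infty$, uniformly over the permitted $p$.

*Step 1: a common reduction.* Draw the coordinate parameters ($t_j$ or $\mu_j$) independently from a prior, and then draw $n$ independent rows from the resulting distribution in $\mathcal M_p$. Two mark laws $\nu_0,\nu_1$ give two laws for the data matrix. Suppose that these laws are at total variation distance $o(1)$. Suppose also that, with probability $1-o(1)$, the corresponding values of $\log\theta$ lie in two nonrandom sets at distance $2\eta$ from each other. Then every estimator errs by at least $\eta$ with probability at least $1/2-o(1)$ under one of the two laws. Hence $\mathcal R_{n,p}\ge\eta/3$ for large $n$.

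Discard all shocks with level below $-\log(3\ell)-1$. With probability at least $1-n/p^2$, all $np$ backgrounds exceed $-\log(3\ell)$, and then the data do not change. The number $N$ of remaining shocks has mean $3en\Theta\ell$. We may thus assume that $N\le n\Theta\ell^2$.

Condition on all the variables $S_i$ and levels $U_{ik}$, whose law does not involve $\nu$. Given the marks as well, the *columns* of the data matrix are iid. Here the coordinate parameter is regarded as part of the randomness of its column.

Fix one shock, in row $i$ and at level $U$, and fix all other marks. Let $R$ and $P$ be the laws of a column given that this shock does and does not strike it. If the shock has mark $m$, the matrix has law $P_m^{\otimes p}$. Suppose that $R$ is $(B,\rho)$-dominated by $P$ for every shock and all values of the other marks. Changing the law of the marks one at a time, as in Lindeberg's method, Lemma A.2 bounds the conditional total variation distance by

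$$
2N\big\{M\big(2\rho+\sqrt{2B/p}\big)\big\}^K. \tag{A.4}
$$

Finally, $R\le P+R^*$, where $R^*$ is the law of the struck column restricted to the event that the strike changes its $i$th entry. It remains to bound $R^*$ and to separate the values of $\theta$.

*Step 2: separation in Model I.* Let $t_j=0$ with probability $1/2$, and otherwise let $t_j$ be uniform on $(0,\delta)$. The function

$$
\varphi(m)=\int_0^1(1-e^{-mv/2})\,dv
$$

is not a polynomial. Lemma A.1, with $K=20$ and $M=1$, gives fixed laws $\nu_0,\nu_1$ with $\int\varphi\,d(\nu_1-\nu_0)>0$.

Let $p_0=\#\{j:t_j=0\}$. For one shock, let $V^*$ be the largest $V_{kj}$ among struck coordinates with $t_j=0$, with $V^*=0$ if there is none. Given the $t_j$,

$$
\mathbb EV^*=\int\!\!\int_0^1\{1-(1-mv/p)^{p_0}\}\,dv\,d\nu(m)=\int\varphi\,d\nu+o_P(1),
$$

because $p_0/p\to1/2$ in probability.

We have $\max_je^{Z_{kj}}=e^{hV^*}$ whenever some coordinate is touched, and this fails with probability at most $\exp(-p^{0.3})$. Also, $\omega_j=1+O(p^{-0.6})$, while $h\ge cn^{-1/2}\ge cp^{-1/4}$. Therefore (3.2) yields

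$$
\log\theta=\log(2\Theta)+\frac h2\Big\{\int\varphi\,d\nu+O(h)+o_P(1)\Big\},
$$

with an absolute constant in $O(h)$. Since $h\le c_1$, a small enough $c_1$ separates the two cases by $ch\ge c'\min(1,\psi_{n,p})$.

*Step 3: a likelihood ratio bound in Model I.* For both values of $\kappa$ we may treat $T_{t_j}(W_{ij})$ as the observation. The Laplace transform of $S$ gives $\mathbb P(S<x)\le\exp(1-x^{-\alpha})$ and $\mathbb P(S>x)\le2x^{-\alpha}$. Hence, with probability tending to one,

$$
p^{-0.1}\le S_l\le p^{10}\ \text{ for all }l,\qquad \sum_{l=1}^n(1+\log^4S_l)\le Cn,\qquad\max_{l,k}U_{lk}\le\ell. \tag{A.5}
$$

Assume (A.5). Let $f_l$ be the conditional density of the background in row $l$, and let $f_{l,t}$ be the density of its image under $T_t$. This background lies in $[-2\ell,2\ell]$ with probability at least $1-2p^{-10}$. Put $J=[-4\ell,4\ell]$. We claim that, for small $c_1$,

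$$
\prod_{l\ne i}\int_J\frac{f_l^2}{f_{l,t}}\le2p^{0.01},\qquad0\le t\le\delta. \tag{A.6}
$$

For $x\in J$, the inverse $v(x)=T_t^{-1}(x)$ satisfies

$$
|x-v(x)|\le\delta|x|^\kappa\le16c_1,\qquad|\log v'(x)|\le2\delta(1+|x|)\le10c_1.
$$

In particular, $T_t$ maps $[-2\ell,2\ell]$ into $J$. Put $y=S_le^{-x/\alpha}$, which is standard exponential under $f_l$, and put $u=\{x-v(x)\}/\alpha$. Since $f_l(x)=\alpha^{-1}ye^{-y}$,

$$
\Lambda:=\log(f_l/f_{l,t})=-u+y(e^u-1)-\log v'(x).
$$

For small $c_1$ we thus have $|\Lambda|\le1+y/2$ and $|\Lambda|\le C\delta(1+x^2)(1+y)$ on $J$. Using $x=\alpha\log(S_l/y)$ and $e^\Lambda\le2-e^{-\Lambda}+\Lambda^2e^{|\Lambda|}$, we obtain

$$
\int_J\frac{f_l^2}{f_{l,t}}\le2-\int_Jf_{l,t}+\int_J\Lambda^2e^{|\Lambda|}f_l\le1+2p^{-10}+C\delta^2(1+\log^4S_l).
$$

The product is at most $2\exp(Cc_1^2\ell)$, where $C$ does not depend on $c_1$. This proves (A.6).

*Step 4: domination in Model I.* Under $R^*$, the column has $t=0$ and its $i$th entry lies in $(U,U+h)$. We distinguish two cases.

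Suppose first that $S_ie^{-U/\alpha}\ge p^{-0.2}$. Given $t=0$, let $\Psi$ be the distribution function of the $i$th entry without the strike. An effective strike contributes the density $\Psi(x)/h$. Without the strike, the event that the background attains the maximum contributes the density $\Psi(x)\alpha^{-1}S_ie^{-x/\alpha}$. Given $t=0$, the other entries are independent of this one and are unaffected by the strike. Hence

$$
R^*\le Cp^{0.2}h^{-1}P\le Cp^{0.45}P.
$$

Suppose now that $S_ie^{-U/\alpha}<p^{-0.2}$. Then (A.5) gives $\ell/100<U\le\ell$. The probability that some other entry is struck, is touched, or has its background outside $J$ is at most

$$
N(q+1/p)+2np^{-10}\le3\ell^2p^{-0.1}.
$$

Apart from this mass, $R^*$ has density at most

$$
h^{-1}\prod_{l\ne i}f_l(x_l)\quad\text{on }\{U<x_i<U+h,\ x_l\in J\text{ for }l\ne i\}. \tag{A.7}
$$

Under $P$, consider the event that $t>0$, that the chosen shock is the only one touching the column, and that the background in row $i$ is below $U$. Its probability is at least $q/8$. On this event, $t$ is uniform on $(0,\delta)$, the $i$th entry equals $T_t(U)$, and given $t$ the other entries are independent with densities $f_{l,t}$.

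The derivative $\partial_tT_t(U)$ equals $U$ if $\kappa=1$, and $\int_0^Uve^{tv}dv$ if $\kappa=2$. In both cases it lies between $\ell^\kappa/20000$ and $2\ell^\kappa$. Every $x_i\in(U,U+h)$ therefore equals $T_t(U)$ for a unique $t=t(x_i)\in(0,\delta)$. Changing variables from $t$ to $x_i$ shows that, on the set in (A.7), $P$ dominates the density

$$
cq\,h^{-1}\prod_{l\ne i}f_{l,t(x_i)}(x_l).
$$

By Markov's inequality and (A.6), the set where $\prod_{l\ne i}f_l(x_l)/f_{l,t(x_i)}(x_l)>p^{0.1}$ has mass at most $2p^{-0.09}$ under (A.7). Off this set, the measure (A.7) is at most $Cp^{0.1}q^{-1}P$.

In both cases we may take $B=Cp^{0.8}$ and $\rho=p^{-0.08}$. For large $n$, (A.4) is then at most $2\ell^2p^{0.6}(p^{-0.05})^{20}$, which tends to zero. Together with Steps 1 and 2, this proves (i).

*Step 5: separation in Model II.* Let the $\mu_j$ be uniform on $(0,1)$. Put

$$
\gamma=2^{-1/r}(1-e^{-1})/4,\qquad K=\lceil4\ell\rceil,\qquad M=3K^2/\gamma.
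$$

Then $M\le C\ell^2\le p/2$ for large $n$. Let $\varphi(m)$ be the expectation of $\max_je^{Z_{kj}}$ given the mark $m$. It is continuous, with $0\le\varphi\le1$, $\varphi(0)=0$ and $\varphi(1)\ge4\gamma$.

A polynomial of degree less than $K$ within distance $\gamma$ of $\varphi$ on $[0,M]$ would be bounded by 2 and would increase by at least $2\gamma$ on $[0,1]$. This is impossible, because Markov's inequality for polynomials bounds its derivative by $4K^2/M<2\gamma$. Lemma A.1 therefore supplies $\nu_0$ and $\nu_1$.

All the $\omega_j$ equal $1+\mathbb E(1/V)\int m\,d\nu$, which is the same under both laws. By (3.2), the two values of $\log\theta$ differ by at least $\gamma$.

*Step 6: domination in Model II.* Put $\Gamma_{lk}=e^{-U_{lk}}$. In each row, these points form a Poisson process of rate $p$ on $(0,3e\ell)$. A column has the form $(\mu-Y_l^r)_{l\le n}$, where $Y_l$ is the minimum of a standard exponential variable and the values $\Gamma_{lk}V_{lk}$ of the shocks that strike it. Let $y_0=\ell^5/p$ and

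$$
\Xi=n\ell y_0^{2\beta}+\frac Mp\sum_{l,k}\min\{1,(y_0/\Gamma_{lk})^{2\beta}\}.
$$

Since $2\beta\le1$ and $p^{2\beta}\ge n\ell^{14}$, we have $\mathbb E\Xi\le CnM\ell y_0^{2\beta}\le C\ell^{-6}$. We may therefore assume that $\Xi\le\ell^{-5}$.

We first show that

$$
\big\|\operatorname{law}(Y_l^r+u)_{l\ne i}-\operatorname{law}(Y_l^r)_{l\ne i}\big\|\le C\sqrt\Xi,\qquad|u|\le2y_0^r. \tag{A.8}
$$

Shifting a minimum amounts to shifting each of its independent terms, where a shock that does not strike contributes $+\infty$. Squared Hellinger distance is subadditive over products and does not increase under measurable maps. It thus suffices to add the contributions of the terms.

A shock contributes at most

$$
C\frac Mp\min\{1,u^2/\Gamma_{lk}^{2r}\}\le C\frac Mp\min\{1,(y_0/\Gamma_{lk})^{2\beta}\},
$$

because it strikes with probability at most $M/p$, and the square root of the density of $V^r$ is absolutely continuous with square-integrable derivative. For the $r$th power of the exponential variable, with density $f$, split the integral at $3y_0^r$. Its contribution is at most

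$$
Cy_0+u^2\int_{y_0^r}^\infty\{(\sqrt f)'\}^2\le Cy_0+C\int_{y_0}^\infty(y_0/y)^{2r}(1+y)^2e^{-y}dy\le C\ell y_0^{2\beta}.
$$

The sum of all contributions is at most $C\Xi$, which proves (A.8).

Let $\bar\Psi$ be the survival function of $Y_i$ without the chosen strike. Because of the exponential term, $Y_i$ has density at least $\bar\Psi(y)$ under $P$. Also, $\bar\Psi(y_0)\ge1-\Xi\ge1/2$. Write $\Gamma=e^{-U}$.

If $\Gamma\ge y_0$, an effective strike gives $Y_i$ a density at most $C\bar\Psi(y)/\Gamma$, since $V$ has a bounded density. Hence $R^*\le(C/y_0)P$.

If $\Gamma<y_0$, then $R^*\le R'$, where $R'$ is the column law obtained by setting $Y_i=\Gamma V$. Let $R''$ be the law obtained by taking $Y_i$ uniform on $(0,y_0)$. Then $R''\le(2/y_0)P$. Under both $R'$ and $R''$, the value $z=Y_i^r$ lies in $[0,2y_0^r]$. Given $z$, the column is a fixed invertible linear transform of

$$
\big(X_i,(X_i-X_l)_{l\ne i}\big)=\big(\mu-z,(Y_l^r-z)_{l\ne i}\big).
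$$

As $\mu$ is uniform and independent of the $Y_l$, (A.8) gives

$$
\|R'-R''\|\le4y_0^r+C\sqrt\Xi\le C\ell^{-5/2}.
$$

In both cases we may take $B=Cp\ell^{-5}$ and $\rho=C\ell^{-5/2}$. For large $n$,

$$
M\big(2\rho+\sqrt{2B/p}\big)\le C\ell^{-1/2}\le e^{-1}.
$$

Since $N\le p^3$ and $K\ge4\ell$, (A.4) is at most $2/p$. Together with Steps 1 and 5, this proves (ii). $\square$

**Proof of Corollary 1.** For $a\ge0$, the stated conditions are equivalent to $\psi_{n,p}\to0$, so Theorem 1 gives sufficiency. Along a subsequence on which $\psi_{n,p}$ is bounded away from zero, eventually $p\ge n^2$, and Theorem 2(i) applies.

For $a<0$, the first condition gives $\psi_{n,p}\le C(\log n)^{-1/2}$. The second implies the hypothesis of Theorem 2(ii) for large $n$, because $p^\beta/(\log p)^7$ is eventually increasing in $p$. $\square$
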